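# RESTARTED FOM(k) CAN SIMULATE ANY COMPUTATION AT EVERY RESTART LENGTH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study restarted FOM(k) in exact arithmetic. For every $k\ge1$ we construct one real matrix for which the set of rational right-hand sides giving convergence is $\Pi^0_3$-complete. The matrix has algebraic entries and a positive definite symmetric part, and it can be taken arbitrarily close to a normal matrix. Convergence of FOM(k) on it is undecidable, and remains so given an oracle that decides convergence of restarted GMRES on all systems. The case $k=1$ is the steepest descent formula. On other nearly normal matrices, GMRES(k) carries out the same simulations for every $k$, once a fixed geometric factor is removed from its residuals.

2020 Mathematics Subject Classification: 65F10, 03D35, 37N30.
Key words and phrases: FOM algorithm, GMRES algorithm, restart, Krylov subspace, preconditioner, undecidability.

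## 1. Introduction

Restarting bounds the storage of a Krylov subspace method, but it destroys finite termination, so a criterion for convergence is needed. Yun [17] proved that the flexible method FFOM(k) converges if its inner residuals $\|Az_j-v_j\|$ stay below about $0.2477$. Güttel and Nyman [12] found the sharp threshold $1/2$ for FGMRES, together with a bound for FFOM. These conditions are only sufficient. Yun also observed that restarted methods with a fixed preconditioner can behave unpredictably, and that the FOM and GMRES variants perform similarly. Within one cycle the similarity is a theorem [4, 5]. This suggests two questions. Is there a complete criterion for the convergence of FOM(k)? Can that convergence at least be inferred from restarted GMRES?

Schweitzer [14] showed that any finite residual norms can occur in the first $n$ iterations of restarted FOM on a system of order $n$; see [16] for GMRES. Frommer, Güttel and Schweitzer [10] showed that restarted FOM can diverge on a shifted cyclic permutation matrix with positive definite symmetric part. Embree [8] found sensitive dependence on the initial residual in small GMRES examples. For Hermitian systems, Colbrook, Stepaniants and Townsend [6] determined the restart lengths for which the residual directions must approach a two-cycle. None of these works concerns decidability.

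We answer both questions negatively, for every restart length. For each $k$ there is a fixed, nearly normal matrix $A$ with algebraic entries and $\|I-A/2\|<1$ on which the residual norms of FOM(k) can follow the output counter of any program. GMRES(k) converges on this matrix for every right-hand side. Convergence of FOM(k) on it is $\Pi^0_3$-complete, and hence strictly harder to decide than convergence of restarted GMRES on arbitrary systems. The construction also gives a simulation by GMRES(k), where only a subgeometric factor of the residual is undecidable.

The main difficulty is that for $k=1$ a cycle chooses just one scalar, which must control many components for infinitely many cycles. We perturb a cyclic matrix of the kind used in [10] to obtain a long attracting cycle of residual directions. Its stability rests on the graded scaling idea of Fisher and Fuller [9]. We then attach neutral components and show that their second-order interactions can be prescribed. The embedding of a flow through its monomials goes back to Brenig [3] and was used for learning dynamics in [1]. The simulation of a machine by a flow follows Branicky [2] and Graça, Campagnolo and Buescu [11].

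Throughout, arithmetic is exact, the initial guess for $Ax=b$ is zero, and $r_m$ is the residual after $m$ cycles. A set is $\Pi^0_2$ or $\Pi^0_3$ if it is defined by a decidable relation preceded by the quantifiers $\forall\exists$ or $\forall\exists\forall$, respectively. A $\Pi^0_3$ set is *complete* if every $\Pi^0_3$ set reduces to it by a computable map.

## 2. FOM(k) and GMRES(k) as a one-step algorithm

A cycle of either method replaces $r$ by $p(A)r$, where $\deg p\le k$ and $p(0)=1$. FOM(k) makes this vector orthogonal to $r,Ar,\dots,A^{k-1}r$, and GMRES(k) minimizes its norm. If the symmetric part of $A$ is positive definite, FOM(k) never breaks down and GMRES(k) converges for every $b$ [7].

Let $B$ act on a real inner product space $E$. Let $s\ge0$ and $\nu<0$, and put $L=I+sB$. Define
$$\varrho(r)=\frac{\langle Br,Lr\rangle}{\langle r,Lr\rangle},\qquad \Psi(r)=(B-\varrho(r))r. \tag{1}$$
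Thus $\Psi(r)$ is orthogonal to $Lr$.

ALGORITHM 2.1: one-step algorithm

1. Choose $r_0\in E$.
2. **for** $m=0,1,2,\dots$, set $r_{m+1}=\Psi(r_m)/(\nu-\varrho(r_m))$.

For an operator $C$ on $E$, define $\widehat C$ on $E^k$ by $\widehat C(u_1,\dots,u_k)=(Cu_k,u_1,\dots,u_{k-1})$.

LEMMA 2.2. *As long as Algorithm 2.1 is defined, the vectors $(r_m,0,\dots,0)$ are the residuals of*

(a) *FOM(k) for $A=|\nu|^{1/k}I+\widehat C$ with $C=(-1)^{k+1}B$, if $s=0$;*

(b) *GMRES(k) for $A=\widehat L$, if $s>0$ and $\nu=-1/s$.*

*Proof.* Put $\hat r=(r,0,\dots,0)$. For $0<j<k$ the vector $\widehat C^j\hat r$ lies in the $(j+1)$-st summand, and $\widehat C^k\hat r=(Cr,0,\dots,0)$.

In (a), orthogonality therefore forces the residual polynomial, written in the variable of $\widehat C$, to be a multiple of $(-1)^{k+1}z^k-\varrho(r)$. Its value at $z=-|\nu|^{1/k}$ is $\nu-\varrho(r)$, which gives the normalization.

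In (b), minimality forces the residual to be $(r-\alpha Lr,0,\dots,0)$ with $r-\alpha Lr\perp Lr$. This is Algorithm 2.1 with $\nu=-1/s$. □

## 3. Convergence analysis of the one-step algorithm

We first construct the attracting cycle. Let $T\ge5$ be prime, and let $e_t$ be the standard basis of $\mathbb R^T$, with subscripts modulo $T$. For small real numbers $\theta_t$, put
$$B_0e_t=\theta_te_t+e_{t+1},\qquad P(z)=\prod_{t=0}^{T-1}(z-\theta_t).$$
Then $P(B_0)=I$. Let $\mathcal A$ be the algebra of real polynomials in $B_0$. Each map $F\mapsto Fe_t$ is a bijection from $\mathcal A$ to $\mathbb R^T$. The matrix $W_t=(B_0-\theta_t)^{-1}$ is the value at $B_0$ of the polynomial $P(z)/(z-\theta_t)$. If the $\theta_t$ are distinct, Lagrange interpolation shows that the $W_t$ form a basis of $\mathcal A$ and that
$$I=\sum_t W_t/P'(\theta_t). \tag{2}$$

Call a symmetric matrix $G^0$ *admissible* if $G^0_{t,t+1}=0$ for all $t$. For $G^0$ near $I$ and small $s$, let $G$ be the inner product obtained by replacing these entries and their transposes by $-sG^0_{t+1,t+1}/(1+s\theta_t)$. Then $G(e_{t+1},Le_t)=0$. Hence, for $B=B_0$, we have $\varrho(e_t)=\theta_t$ and $\Psi(e_t)=e_{t+1}$.

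Write a nearby orbit of $\Psi$ as $(I+F_t)e_t$ with $F_t\in\mathcal A$, and write its values of $\varrho$ as $\theta_t+\delta_t$. The linearization of (1) is
$$F_{t+1}=F_t-\delta_tW_t,\qquad g_t\delta_t=\lambda_t(F_t), \tag{3}$$
where
$$g_t=G(e_t,Le_t),\qquad \lambda_t(F)=G(Fe_{t+1},Le_t)+G(e_{t+1},LFe_t).$$
Since $\lambda_t(I)=0$, the map $F_0\mapsto F_T$ induces a map $\mathcal M$ on $\mathcal A/\mathbb RI$. This is the derivative of the return map on directions.

LEMMA 3.1. *There are distinct rationals $\vartheta_t$ and an open set of admissible matrices, with $I$ in its closure, such that the following holds. For $G^0$ in this set, $s=0$, $\theta_t=\eta\vartheta_t$ and all sufficiently small $\eta>0$, the spectral radius of $\mathcal M$ is less than one.*

*Proof.* In $\mathcal A/\mathbb RI$ use the basis
$$E_j=B_0^{-j}\quad(1\le j\le T-2),\qquad E_{T-1}=B_0^{1-T}-B_0^{-1}.$$
By the Neumann series, the $p$-th coordinate of $W_t$ is $\eta^{p-1}(\vartheta_t^{p-1}+O(\eta))$. Let $\delta_{tj}$ be the value of $\delta_t$ in (3) when $\eta=0$ and $F_0=E_j$. Then
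$$I-\mathcal M=\operatorname{diag}(1,\eta,\dots,\eta^{T-2})\,(N+O(\eta)),\qquad N_{pj}=\sum_{t=0}^{T-1}\vartheta_t^{p-1}\delta_{tj}.$$
Let $D_j$ be the leading principal minors of $N$, with $D_0=1$. The sum of the principal minors of order $j$ of $I-\mathcal M$ is $\eta^{j(j-1)/2}(D_j+O(\eta))$. If no $D_j$ vanishes, the Newton polygon shows that the eigenvalues of $I-\mathcal M$ are $\eta^{j-1}(D_j/D_{j-1}+o(1))$. It therefore suffices to obtain $D_1<2$ and $D_j>0$ for all $j$. These conditions are open in $G^0$.

Take $\eta=0$ and $G^0=I+\varepsilon\Gamma$ with $\Gamma$ admissible. Put
$$\Lambda_{tj}=\Gamma_{t,t+1-j}+\Gamma_{t+1,t-j}.$$
Let $\Lambda'_{tj}=\Lambda_{tj}$ for $j\le T-2$, and let $\Lambda'_{t,T-1}=\Lambda_{t,T-1}-\Lambda_{t1}$. Then $W_t=E_1$, both $g_t$ and $\lambda_t(E_1)$ are $1+O(\varepsilon)$, and $\lambda_t(E_j)=\varepsilon\Lambda'_{tj}$ for $j\ge2$. From (3) we get $\delta_{01}=1+O(\varepsilon)$, $\delta_{t1}=O(\varepsilon)$ for $t\ge1$, and
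$$\delta_{0j}+\dots+\delta_{tj}=\varepsilon\Lambda'_{tj}+O(\varepsilon^2)\qquad(j\ge2).$$

Put $d_{tj}=\Lambda'_{tj}-\Lambda'_{t-1,j}$, and suppose that for $2\le j\le T-1$
$$\sum_t\vartheta_t^{\,p}d_{tj}=0\quad(0\le p\le j-2),\qquad \sum_t\vartheta_t^{\,j-1}d_{tj}=1. \tag{4}$$
For $j\ge2$, divide column $j$ of $N$ by $\varepsilon$ and subtract $\Lambda'_{T-1,j}$ times column 1. Up to $O(\varepsilon)$, the result is lower triangular with unit diagonal. Thus $D_j=\varepsilon^{j-1}(1+O(\varepsilon))$, as required for small $\varepsilon>0$.

It remains to solve (4). The cyclic diagonals $(\Gamma_{t,t-q})_t$ with $q=3,5,\dots,T$ are free coordinates on the admissible matrices, and the diagonal $q=1$ is zero. Hence the sequences $(\Lambda_{tj})_t$ for $j=2,4,\dots,T-1$ can be prescribed successively. The remaining ones are given by the symmetry $\Lambda_{t,T-j}=\Lambda_{t+j,j}$.

For $j=T-1$, the sequence $d_{tj}$ is a second difference of $\Lambda_{tj}$. It is thus an arbitrary sequence with sum zero, and (4) is solvable for distinct $\vartheta_t$.

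For even $j\le T-3$, the sequence $d_{tj}$ is again arbitrary with sum zero, and $d_{t,T-j}=d_{t+j,j}$. Conditions (4) for $j$ and $T-j$ form $T$ equations for the $d_{tj}$, one of which is the zero sum. Put $x_u=\vartheta_{ju}$. The column belonging to $t=ju$, for $u=1,\dots,T$, is
$$(1,x_u,\dots,x_u^{a},\,x_{u-1},\dots,x_{u-1}^{b})^T,\qquad a=j-1,\quad b=T-j-1.$$
The variable $x_1$ occurs only in columns 1 and 2. The coefficient of $x_1^{a+b}$ in the determinant is therefore, up to sign, the analogous determinant for $(a-1,b-1)$ on columns $3,\dots,T$. Repeat with $x_3,x_5,\dots$ until $a$ or $b$ is zero. A Vandermonde determinant remains. So each original determinant is a nonzero polynomial, and generic rational $\vartheta_t$ make all these systems solvable. □

LEMMA 3.2. *Let $s=0$ and all $\theta_t=0$. For admissible $G^0$ outside a proper algebraic subset, the $\lambda_t$ satisfy exactly one relation $\sum_t\psi_t\lambda_t=0$ up to scaling, and $\sum_t\psi_tz^t\ne0$ whenever $z^T=1$.*

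*Proof.* Let $\omega=e^{2\pi i/T}$. Write $e_t=\sum_a\omega^{at}u_a$, so that $B_0u_a=\omega^au_a$, and let $Fu_a=f_au_a$. Extend $G^0$ bilinearly and put $\gamma_{ab}=\frac12(\omega^a+\omega^b)G^0(u_a,u_b)$. The factor $\omega^a+\omega^b$ is nonzero because $T$ is odd. Admissibility means that $\sum_{a+b=q}\gamma_{ab}=0$ for all $q$, and
$$\lambda_t=\sum_q\omega^{qt}\hat\lambda_q,\qquad \hat\lambda_q(F)=\sum_{a+b=q}\gamma_{ab}(f_a+f_b).$$
The assertion is that any $T-1$ of the $\hat\lambda_q$ are independent. For each omitted index this is the nonvanishing of a polynomial in $G^0$, so one complex example suffices.

Let the omitted index be $2c$ modulo $T$. For $a\neq0$ put $\gamma_{c+a,c+a}=2$ and $\gamma_{c,c+2a}=\gamma_{c+2a,c}=-1$, with all other entries zero. Normalize $F$ modulo $I$ by $f_c=0$. The equations $\hat\lambda_{2c+2a}(F)=0$ become $f_{c+2a}=2f_{c+a}$. Considering an entry of largest modulus gives $F=0$. □

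We now attach the neutral components. Given $n\ge1$, take $T>4n^2(4n+2)$. Fix a rational $G^0$ near $I$ that satisfies both lemmas, and then a small rational $\eta>0$.

- For FOM, take $s=0$, and let $\nu$ be the real root of $P=-1$ near $-1$.
- For GMRES, take a small rational $s>0$, chosen after $\eta$, and let $\nu=-1/s$.

In both cases $\mathcal M$ has spectral radius less than one, the roots of $P-1$ are simple, and $\nu<\theta_t$ for all $t$. The relation $\psi$ remains unique and can be taken continuous in $(\eta,s)$.

Choose $n$ distinct roots of $z^T=i$ in the open first quadrant, followed by $n$ in the open third quadrant. Let $\mu_1,\dots,\mu_{2n}$ be the nearby roots of $P=i$, and put $\mu_0=\nu$. Define
$$\pi_{tj}=\prod_{q=0}^{t-1}(\mu_j-\theta_q),\qquad m_{jl}=(1+s\bar\mu_l)\sum_{t=0}^{T-1}\psi_t\,\pi_{t+1,j}\,\bar\pi_{tl},\qquad \beta_{jl}=\tfrac12(m_{jl}+\bar m_{lj}).$$
At $\eta=s=0$ we have $\beta_{jl}=\frac12(\mu_j+\bar\mu_l)\sum_t\psi_t(\mu_j\bar\mu_l)^t$ and $(\mu_j\bar\mu_l)^T=1$. By Lemma 3.2, the choice of quadrants and continuity,
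$$\beta_{jl}\ne0\quad(1\le j,l\le2n),\qquad \beta_{jj}\beta_{ll}<0\quad(j\le n<l). \tag{5}$$

On the real space $E=\mathbb R^T\oplus\mathbb C^{2n}$, put $B=B_0\oplus\operatorname{diag}(\mu_1,\dots,\mu_{2n})$ and
$$\langle(x,y),(x',y')\rangle=G(x,x')+X(x,y')+X(x',y)+H(y,y'). \tag{6}$$
Here $X(x,y)=\operatorname{Re}\sum X_{tj}x_ty_j$ and $H(y,y')=\operatorname{Re}\sum H_{jl}y_j\bar y'_l$, with $(H_{jl})$ Hermitian. Near the cycle, (1) makes sense even if (6) is indefinite.

Represent directions near $e_0$ by $(e_0+u,y)$, where $u$ has no $e_0$-component. Then $4T$ steps of $\Psi$ multiply this vector by $\Pi(B)$, where
$$\Pi(z)=\prod_{t=0}^{4T-1}(z-\theta_t-\delta_t).$$
Write the result as $a\,(e_0+u^+,y^+)$, and put
$$\varphi_j(u,y)=\log\frac{\Pi(\mu_j)}{aP(\mu_j)^4}\qquad(0\le j\le2n).$$
These functions are real analytic and vanish at the origin. For $j\ge1$ we have $y_j^+=y_je^{\varphi_j}$. At the origin, $\partial u^+/\partial u$ is similar to $\mathcal M^4$. By the implicit function theorem, $u^+=u$ has a unique analytic solution $u=h(y)$ near zero.

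By a *form* we mean a function $\sum q_{jl}y_j\bar y_l$ with complex coefficients. It is *real* if its values are real.

LEMMA 3.3. *Let $Q_0$ be a real form and let $Q_1,\dots,Q_{2n}$ be arbitrary forms. There are $X$ and $H^0$ such that, for every real $M$ and $H=H^0+M\operatorname{diag}(1/|\beta_{jj}|)$,*
$$\varphi_j(h(y),y)=Q_j(y)-\Big(1-\frac1{P(\mu_j)}\Big)\kappa(y)+O(\|y\|^3), \tag{7}$$
*where $\kappa(y)$ is a constant multiple of $\sum_{j=1}^n(|y_j|^2-|y_{n+j}|^2)$.*

*Proof.* We follow the orbit that starts at $(e_0+h(y),y)$.

*Step 1: the linear terms.* Let $\xi_0,\dots,\xi_{T-1}$ be any complex linear functionals of $y$, and put $\xi_{t+T}=i\xi_t$. We show that $X$ can be chosen so that
$$\delta_t=\operatorname{Re}\xi_t(y)+O(\|y\|^2). \tag{8}$$
To first order, the second component at step $t$ is $y^{(t)}=(\pi_{tj}y_j)_j$. The linearized equations are (3), with $X(Le_t,y^{(t+1)})+X(e_{t+1},Ly^{(t)})$ added to $\lambda_t(F_t)$. They do not involve $H$.

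The complex recurrence $F_{t+1}=F_t-\xi_tW_t$ has a solution with $F_{t+T}=iF_t$, namely the one with $F_0=(1-i)^{-1}\sum_{t<T}\xi_tW_t$. Let $c_{tj}$ be the coefficient of $y_j$ in $g_t\xi_t-\lambda_t(F_t)$. We require
$$(\mu_j-\theta_t)\big((1+s\theta_t)X_{tj}+sX_{t+1,j}\big)+(1+s\mu_j)X_{t+1,j}=c_{tj}/\pi_{tj}.$$
The right side has period $T$. For each $j$ this is a cyclic system whose determinant at $s=0$ is $P(\mu_j)+1=1+i$. It is therefore solvable for small $s$. Taking real parts gives a $4T$-periodic solution of the linearized equations. Since $I-\mathcal M^4$ is invertible, this solution is tangent to $h$, and (8) follows.

*Step 2: the quadratic terms.* By (8), the sum $\sum_{p=0}^3\delta_{t+pT}$ has no linear part. Call its quadratic part $\sigma_t$. Also $\frac12\sum_{p=0}^3\delta_{t+pT}^2=|\xi_t|^2+O(\|y\|^3)$.

The vector $e_0+h(y)$ is cyclic for $B_0$, and $\Pi(B_0)$ multiplies it by $a$. Hence $\Pi=a$ at all roots of $P-1$. In particular $\log a$ has no linear part; call its quadratic part $\kappa(y)$. The quadratic part of $\log(\Pi(z)/(aP(z)^4))$ is then
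$$U(z)=-\kappa-\sum_{t<T}\frac{\sigma_t}{z-\theta_t}-\sum_{t<T}\frac{|\xi_t|^2}{(z-\theta_t)^2},$$
and $U$ vanishes at the roots of $P-1$. So the only poles of $UP/(P-1)$ are simple poles at the $\theta_t$, with residues $|\xi_t|^2P'(\theta_t)$. Its value at infinity is $-\kappa$. Therefore
$$U(z)=\Big(1-\frac1{P(z)}\Big)\Big(\sum_{t<T}\frac{|\xi_t|^2P'(\theta_t)}{z-\theta_t}-\kappa\Big). \tag{9}$$
The unknown $\sigma_t$ have disappeared, and $\varphi_j(h(y),y)=U(\mu_j)+O(\|y\|^3)$.

*Step 3: the choice of $\xi_t$.* The real forms have a basis $|\ell_p(y)|^2$, $1\le p\le4n^2$, with each $\ell_p$ complex linear. Write
$$\Big(\frac{Q_j}{1-1/P(\mu_j)}\Big)_{j=0}^{2n}=\sum_pq_p|\ell_p|^2,\qquad V_t=\Big(\frac{P'(\theta_t)}{\mu_j-\theta_t}\Big)_{j=0}^{2n}.$$
Both $q_p$ and $V_t$ lie in $\mathbb R\times\mathbb C^{2n}$. Let $J$ be a set of $4n+2$ indices whose $\theta_t$ are consecutive in increasing order.

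The $V_t$ with $t\in J$ span this real space. Indeed, a real functional annihilating them gives a rational function with $4n+2$ finite zeros. This function vanishes at infinity and has at most simple poles at the $4n+1$ distinct points $\nu,\mu_j,\bar\mu_j$. It must be zero, and so must the functional.

Next put
$$\chi(z)=(z-\nu)\prod_{j=1}^{2n}(z-\mu_j)(z-\bar\mu_j),\qquad P_J(z)=\prod_{t\in J}(z-\theta_t).$$
Evaluating the partial fractions of $\chi/P_J$ at the $\mu_j$ gives
$$\sum_{t\in J}\frac{\chi(\theta_t)}{P_J'(\theta_t)P'(\theta_t)}V_t=0.$$
These coefficients are nonzero and have one sign, because $\chi(\theta_t)>0$ and $P/P_J$ has constant sign on the consecutive nodes. Hence every vector is a nonnegative combination of the $V_t$ with $t\in J$.

Choose disjoint sets $J_p$ of this kind, and write $q_p=\sum_{t\in J_p}w_tV_t$ with $w_t\ge0$. Put $\xi_t=\sqrt{w_t}\,\ell_p$ for $t\in J_p$, and $\xi_t=0$ for the remaining indices. Then (9) gives (7). This fixes $X$, and it remains to adjust $\kappa$.

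*Step 4: $\kappa$ is a real form.* Let $R$ be the map of $(u,y)$ given by $T$ steps, and let $Y=(h(y),y)$. By Step 2, $R^4Y=Y+O(\|y\|^3)$. The same is then true with $RY=(u',y')$ in place of $Y$, so $u'=h(y')+O(\|y\|^3)$.

The factor $a(Y)$ is the product of the $T$-step normalizing factors at $Y,RY,R^2Y,R^3Y$. Hence $a(RY)=a(Y)+O(\|y\|^3)$. Since $y'=iy+O(\|y\|^2)$, we obtain $\kappa(iy)=\kappa(y)$. A real quadratic function with this symmetry is a real form.

*Step 5: the choice of $H$.* Compare a given $H$ with $H=0$. The linear terms agree. The differences $\Delta F_t$, $\Delta\delta_t$, $\Delta\kappa$ of the quadratic terms satisfy
$$\Delta F_{t+1}=\Delta F_t-\Delta\delta_tW_t,\qquad \Delta F_{4T}=\Delta F_0+\Delta\kappa\,I,$$
$$g_t\Delta\delta_t=\lambda_t(\Delta F_t)+H(y^{(t+1)},Ly^{(t)}). \tag{10}$$
The last term has period $T$. The $4T$-periodic solution modulo $\mathbb RI$ is unique, so $\Delta\delta_t$ also has period $T$. By (2), $\Delta\delta_t=-\Delta\kappa/(4P'(\theta_t))$. Thus $\Delta\delta_t$ and $\Delta F_t-\Delta F_0$ are fixed multiples of $\Delta\kappa$.

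Multiply (10) by $\psi_t$ and sum over one period. This eliminates $\Delta F_0$ and gives
$$C\,\Delta\kappa=\sum_{j,l}H_{jl}\beta_{jl}\,y_j\bar y_l,$$
with a real constant $C$ independent of $H$ and $y$. By (5), the right side can be any real form. In particular $C\ne0$, and some $H^0$ makes $\kappa=0$. By the signs in (5), adding $M\operatorname{diag}(1/|\beta_{jj}|)$ produces the stated $\kappa$. □

We can now prescribe a flow. Let $v_1=0,v_2,\dots,v_n$ and $a_1,\dots,a_n$ be vectors in $\mathbb C^d$ with rational real and imaginary parts, and put
$$f(\tau)=\operatorname{Re}\sum_{j=1}^na_j\exp(v_j\cdot\tau),\qquad\tau\in\mathbb R^d. \tag{11}$$
Let $\Omega\subset\mathbb R^d$ be a set on which these exponentials are bounded. An *$\varepsilon$-trajectory* is a continuous, piecewise smooth curve with $\|\tau'-f(\tau)\|\le\varepsilon$. A point is *safe* if every $\varepsilon$-trajectory starting there, on a finite or infinite interval, stays in $\Omega$.

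THEOREM 3.4. *Let $f$ and $\Omega$ be as above. Let $\ell$ be a rational linear functional on $\mathbb R^d$, and let $k\ge1$ and $0<\varepsilon<1$. For each of FOM(k) and GMRES(k) there are a nonsingular matrix $A$ with real algebraic entries, an orthogonal matrix $Z$ and an algebraic number $\gamma>0$ with the following properties.*

(a) *For FOM(k), $\gamma=1$, $\|A-I-Z\|<\varepsilon$ and $\|I-A/2\|<1$. For GMRES(k), $\gamma<\varepsilon$ and $\|A-Z\|<\varepsilon$, with $Z=I$ if $k=1$.*

(b) *For every safe $\tau_0$ there are a rational vector $b$, an $\varepsilon$-trajectory $\tau$ starting at $\tau_0$, and times $0=S_0\le S_1\le\cdots\to\infty$ with gaps at most $\varepsilon$, such that*
$$\Big|\log\frac{\|r_m\|}{\gamma^m\|r_0\|}-\ell\big(\tau(S_m)-\tau_0\big)\Big|\le\varepsilon\qquad(m\ge0). \tag{12}$$
*The vector $b$ can be computed from arbitrarily accurate approximations of $\tau_0$.*

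*Proof.* Put $\hat f(y)=\operatorname{Re}\big(\bar y_1\sum_{j\le n}a_jy_j\big)$. Apply Lemma 3.3 with $Q_0=-\ell(\hat f)$ and, for $1\le j\le n$,
$$Q_j=-|y_1|^2+v_j\cdot\hat f,\qquad Q_{n+j}=Q_j+|y_j|^2-|y_{n+j}|^2.$$

*The matrix.* Rescale $y_j$ by $(M/|\beta_{jj}|)^{1/2}$, which leaves $B$ unchanged. As $M\to\infty$, the Gram matrix of (6) tends to $G\oplus I$, so (6) is an inner product for large $M$.

Choose successively $G^0$ close to $I$, $\eta$ small, $s$ small or zero, and $M$ large and rational. In orthonormal coordinates, $B$ is then as close as we wish to a fixed orthogonal matrix $Z_0$. This matrix is the direct sum of the cyclic shift and the rotations by the chosen roots of $z^T=i$, so it has no eigenvalue $-1$. These choices also let us ensure that
$$\big|\log\|e_t\|\big|\le\frac\varepsilon4,\qquad \Big|\log\prod_{q<t}\big(\gamma|\nu-\theta_q|\big)\Big|\le\frac\varepsilon4\qquad(0\le t<4T), \tag{13}$$
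where $\gamma=|P(\nu)|^{-1/T}$. Every number in the construction can be taken algebraic.

Define $A$ by Lemma 2.2. For FOM, $A$ is close to $I+Z$, where $Z=\widehat C$ with $C=(-1)^{k+1}Z_0$. An eigenvalue $-1$ of $Z$ would give one of $Z_0$. So $\|I-Z\|<2$, and $\|I-A/2\|<1$ once $A$ is close enough. For GMRES, $A\to\widehat I$ and $\gamma\to0$ as $s\to0$. This proves (a).

*The initial vector.* Let $\rho_0$ be a small positive rational, chosen last. The constants below do not depend on $\rho_0$, $\tau_0$ or the step number. Let $h_2$ be the quadratic Taylor polynomial of $h$. Start Algorithm 2.1 at a positive multiple of $(e_0+u,y)$, where
$$\|u-h_2(y)\|<\rho_0^3,\qquad \Big|\frac{y_l}{\rho_0\exp(v_j\cdot\tau_0)}-1\Big|<\rho_0\quad(1\le j\le n,\ l\in\{j,n+j\}). \tag{14}$$
These strict inequalities define a nonempty open set. A parallel search therefore finds a vector in it with rational orthonormal coordinates. Padding with zeros gives $b$.

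*The error estimates.* Write $r_{4Tp}=N_p(e_0+u_p,y_p)$, and define
$$\tau_{p+1}=\tau_p+\hat f(y_p),\qquad \rho_{p+1}=\rho_p\exp(-|y_{p,1}|^2).$$
For $1\le j\le n$, define the errors $\epsilon_{pj}$, $z_{pj}$ and $D_p$ by
$$y_{p,j}=\rho_p\exp(v_j\cdot\tau_p+\epsilon_{pj}),\qquad z_{pj}=\log\Big|\frac{y_{p,n+j}}{y_{p,j}}\Big|,\qquad D_p=\|u_p-h(y_p)\|_*.$$
Here $\|\cdot\|_*$ is a norm in which $\partial u^+/\partial u$ is a contraction near the origin. We prove by induction that, for a suitable constant $C_1$,
$$\tau_p\in\Omega,\qquad|\epsilon_{pj}|\le1,\qquad|z_{pj}|\le1,\qquad D_p\le C_1\rho_p^3. \tag{15}$$
For $p=0$ this follows from (14). Suppose that it holds up to $p$.

Then $\|y_q\|=O(\rho_q)$ and $|y_{q,1}|\ge\rho_q/3$ for $q\le p$. Thus $\rho_q-\rho_{q+1}$ is at least a constant times $\rho_q^3$, and
$$\sum_{q\le p}\rho_q^3=O(\rho_0). \tag{16}$$
With constants $c<1$ and $C$ independent of $C_1$,
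$$D_{p+1}\le cD_p+\|h(y_{p+1})-h(y_p)\|_*\le cD_p+C\rho_p(D_p+\rho_p^2).$$
Since $\rho_{p+1}/\rho_p=1-O(\rho_0^2)$, the bound for $D_{p+1}$ follows if $C_1$ is large and $\rho_0$ is small. Moreover, for $q\le p$, formula (7) holds at $(u_q,y_q)$ with error $O(\rho_q^3)$.

Subtracting the real parts of (7) for $n+j$ and $j$ gives
$$z_{q+1,j}=z_{qj}+|y_{q,j}|^2-|y_{q,n+j}|^2+O(\rho_q^3). \tag{17}$$
The difference of squares equals $|y_{q,j}|^2(1-e^{2z_{qj}})$. Its sign is opposite to that of $z_{qj}$, and its modulus is at most $|z_{qj}|$. Hence $|z_{q+1,j}|\le|z_{qj}|+O(\rho_q^3)$, and $z_{p+1,j}=O(\rho_0)$ by (16). Summing (17) over $q$ and $j$ now yields
$$\sum_{q\le p}\kappa(y_q)=O(\rho_0). \tag{18}$$
By (7), $\epsilon_{q+1,j}-\epsilon_{qj}=-(1+i)\kappa(y_q)+O(\rho_q^3)$. So (16) and (18) give $\epsilon_{p+1,j}=O(\rho_0)$.

Join $\tau_q$ to $\tau_{q+1}$ linearly in time $\rho_q^2$. The velocity is $\hat f(y_q)/\rho_q^2=f(\tau_q)+O(\rho_0)$. The field $f$ and its derivative are bounded within distance one of $\Omega$. For small $\rho_0$ this curve is therefore an $\varepsilon$-trajectory, and safety gives $\tau_{p+1}\in\Omega$. This completes the induction.

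*The residual norms.* We have $\sum\rho_p^2=\infty$, since otherwise $\log\rho_p$ would converge while $\rho_p\to0$. Put $S_m=\sum_{q<p}\rho_q^2$ for $p=\lfloor m/(4T)\rfloor$. Algorithm 2.1 gives
$$N_{p+1}=N_p\,a/\Pi(\nu)=N_p\gamma^{4T}e^{-\varphi_0(u_p,y_p)}.$$
By (7), (16) and (18),
$$\log\frac{N_p}{\gamma^{4Tp}N_0}=\ell(\tau_p-\tau_0)+O(\rho_0).$$
Finally, $r_{4Tp+t}=N_p(e_t+O(\rho_0))/\prod_{q<t}(\nu-\theta_q)$ for $0\le t<4T$. Together with (13), this proves (12). □

## 4. Undecidability results

A *counter machine* has configurations $c=(c_0,c_1,\dots,c_l)$. The state $c_0$ belongs to a finite set of positive integers, and the other entries are nonnegative integer counters. The state and the set of vanishing counters determine an instruction number $j\in\{1,\dots,J\}$. The next configuration is $c+\Delta_j$, and each counter changes by at most one. We write the run as $c(0),c(1),\dots$, with a halted configuration repeating forever.

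Such machines can carry out any algorithm [13]. We reserve $c_1$ as an output counter, initially zero.

LEMMA 4.1. *For every counter machine there are $f$ and $\Omega$ as in (11), and computable constants $0<\alpha\le1/3$ and $0<\varepsilon\le1/4$, with the following properties. For every initial configuration, $\tau_0=\alpha(0,1,c(0))$ is safe. Along any $\varepsilon$-trajectory $\tau=\alpha(\zeta,w,u)$ from $\tau_0$, where $u=(u_0,\dots,u_l)$,*
$$\tfrac12\le\zeta'\le2,\qquad|u_1-c_1(\lfloor\zeta\rfloor)|\le\tfrac54.$$

*Proof.* Let $K\ge20$ be an integer exceeding $J$ and all states by more than two, and put $\alpha=2\pi/K$. Define $\Omega$ by $u_1,\dots,u_l\ge-1$. Choose the following continuous functions, measuring distances in the maximum norm.

- $\mathcal I(u)$ depends only on $u_0$ modulo $K$ and on $\min(u_j,1)$ for $j\ge1$. Within $1/4$ of a configuration, it equals the instruction number of that configuration.
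- $\Delta(w)$ has period $K$ and equals $\Delta_j$ when $|w-j|\le1/4$.
- $S(w)$ has period $K$ and equals $w$ on $[0,J+1]$.
- $\chi_1,\chi_2\ge0$ have period one and mean one. They are supported modulo one in $[0,\frac12]$ and $[\frac12,1]$, respectively.

Take $\Lambda$ with $Je^{-\Lambda}\le1/16$, and consider
$$\zeta'=1,\qquad w'=\Lambda\chi_1(\zeta)\big(\mathcal I(u)-S(w)\big),\qquad u'=-\Lambda\chi_1(\zeta)\sin(2\pi u)+\chi_2(\zeta)\Delta(w),$$
where the sine acts componentwise.

On $\Omega$, this field is a continuous function on the product of a torus and a compact cube. The torus coordinates are the $e^{i\tau_j}$, and the cube coordinates are $e^{-\alpha u_1},\dots,e^{-\alpha u_l}$. By the Stone–Weierstrass theorem, the corresponding field for $\tau$ is uniformly approximated on $\Omega$ by fields (11) whose exponentials are bounded there.

Choose such an $f$ accurately, and choose $\varepsilon$ small. Every $\varepsilon$-trajectory in $\Omega$ then has $\frac12\le\zeta'\le2$. With $\zeta$ as time, it satisfies the equations above with error at most $1/32$.

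Suppose that at an integer time $\zeta=p$, the point $u$ is within $1/8$ of $c(p)$ and $w\in[\frac34,J+\frac14]$. We use $\sin2\pi x\ge4x$ on $[0,\frac14]$. During the first half period, $u$ stays within $1/4$ of $c(p)$, and it ends within $e^{-4\Lambda}/8+1/64$ of it. Thus $\mathcal I(u)$ is constantly the correct instruction number. The variable $w$ stays in $[0,J+1]$ and ends within $1/16+1/64$ of that number.

During the second half period, $w$ moves by at most $1/64$. So $u$ moves along the correct increment, with a further error of at most $1/64$. The supposition therefore holds again at $\zeta=p+1$. In between, $u$ stays within $1/4$ of the segment from $c(p)$ to $c(p+1)$. Induction proves safety and the stated bound. □

THEOREM 4.2. *Fix a counter machine, a restart length $k\ge1$, and one of the two methods. For every sufficiently small $\varepsilon>0$ there are $A$ and $\gamma$ as in Theorem 3.4(a), with algebraic entries, and $\alpha>0$ with the following property. From each initial configuration one can compute a rational $b$ such that*
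$$\tfrac12\,e^{-\alpha c_1(j(m))}\le\frac{\|r_m\|}{\gamma^m\|r_0\|}\le2\,e^{-\alpha c_1(j(m))}\qquad(m\ge0), \tag{19}$$
*where $j(m)$ is nondecreasing and takes every nonnegative integer value.*

*Proof.* Apply Theorem 3.4 to the field of Lemma 4.1. Take $\ell(\tau)=-\alpha u_1$, which is the negative of a coordinate of $\tau$. Put $j(m)=\lfloor\zeta(S_m)\rfloor$. Successive values of $\zeta(S_m)$ differ by at most $1/2$ and tend to infinity. The logarithmic error in (19) is at most $5\alpha/4+\varepsilon\le2/3<\log2$. □

THEOREM 4.3. *For every $k\ge1$ there is a matrix $A$ with real algebraic entries and $\|I-A/2\|<1$, which can be taken arbitrarily close to a normal matrix, such that the following hold for FOM(k) in exact arithmetic.*

(a) *For every tolerance in $(0,\frac12]$, it is undecidable, given a rational $b\neq0$, whether the stopping test $\|r_m\|/\|r_0\|<\text{tolerance}$ is ever met.*

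(b) *The set of rational $b$ for which $r_m\to0$ is $\Pi^0_3$-complete.*

*The symmetric part of $A$ is positive definite, so FOM(k) never breaks down and GMRES(k) converges for every $b$.*

*Proof.* Apply Theorem 4.2 to one machine with two starting states.

From the first state, the machine runs the program whose number is its input. If that program halts, the machine then increases $c_1$ forever, and (19) gives $r_m\to0$. Otherwise $c_1$ stays zero, and $\|r_m\|\ge\|r_0\|/2$ for all $m$. This proves (a).

For (b), fix a $\Pi^0_3$-complete set $\mathcal S$. Every $\exists\forall$ statement can be expressed as the finiteness of a decidable set [15]. Hence there is a decidable relation $\mathcal R$ such that
$$N\in\mathcal S\iff\text{for every }x,\text{ only finitely many }y\text{ satisfy }\mathcal R(N,x,y).$$
From the second state, with input $N$, the machine enumerates all pairs $(x,y)$. At the $p$-th pair it raises $c_1$ to $p$. If $\mathcal R(N,x,y)$ holds and $x<p$, it then lowers $c_1$ to $x$.

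Thus $c_1\to\infty$ exactly when $N\in\mathcal S$. By (19), this is equivalent to $r_m\to0$, so $\mathcal S$ reduces to the convergence set. Conversely, each $r_m$ can be computed exactly as an algebraic vector, and the definition of a limit has the form $\forall\exists\forall$.

Finally, $\|I-A/2\|<1$ implies $\langle Ax,x\rangle>0$ for all $x\ne0$. □

COROLLARY 4.4. *Convergence of FOM(k) for the matrix of Theorem 4.3 cannot be decided even with an oracle for the convergence of restarted GMRES on all nonsingular algebraic systems and at all restart lengths.*

*Proof.* GMRES residual norms do not increase. They therefore tend to zero exactly when, for every $p\ge1$, some $\|r_m\|$ is below $1/p$. So the oracle is a $\Pi^0_2$ set. By Post's theorem [15], a set decidable from a $\Pi^0_2$ oracle has its complement in $\Pi^0_3$. By the strictness of the arithmetical hierarchy [15], no $\Pi^0_3$-complete set has this property. □

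COROLLARY 4.5. *For every $k\ge1$ there are a matrix with real algebraic entries and an algebraic $\gamma\in(0,1)$ such that, for GMRES(k), the set of rational $b$ with $\|r_m\|=o(\gamma^m)$ is $\Pi^0_3$-complete. The matrix can be taken arbitrarily close to an orthogonal matrix, and to the identity if $k=1$.*

*Proof.* Use the GMRES case of Theorem 4.2 in the proof of Theorem 4.3(b). □

## 5. Concluding Remarks

Take the fixed preconditioner $M_j=2I$ in FFOM(k), with the matrix of Theorem 4.3. The residuals are those of FOM(k), and every inner solve satisfies $\|Az_j-v_j\|\le\|I-A/2\|<1$. Thus the inner tolerance $0.2477$ of [17] guarantees convergence, whereas a suitable tolerance below one leaves it $\Pi^0_3$-complete. No computable criterion in terms of $A$ and $b$ can be both necessary and sufficient for the convergence of FOM(k), at any restart length.

The results have several limitations.

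- The matrices are large and specially constructed. We do not claim that their behavior survives rounding or perturbation of $A$. For $k=1$ it does survive small perturbations of $b$, because (14) is an open condition.
- The times $S_m$ grow logarithmically, so the FOM residuals used here change at most like a power of $m$.
- Corollary 4.5 concerns a subgeometric factor only. The GMRES runs used in its proof all converge.

We do not settle whether, given $A$, one can decide that FOM(k) converges for all right-hand sides.
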